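# Contextures at the Edge of Stability: What Is Learned at Every Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The contexture theory identifies the optimal representation with the top singular functions of a context. Training at a large learning rate never reaches an optimum, and oscillates at the edge of stability instead. Zhai's thesis asks whether the oscillating representation stays close to the contexture, and whether it can be characterized as a dynamical system.

We answer both questions for whitened encoders trained by full-batch gradient methods in function space. The answer covers every spectrum, embedding dimension, learning rate and heavy-ball momentum. Every trajectory converges to a cycle of period at most two. From almost every initialization this cycle is explicit: the $i$-th feature swings around the $i$-th eigenfunction from the top, in the direction of the $i$-th eigenfunction from the bottom.

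Consequently, a single encoder beyond the stability threshold does not learn the contexture. It loses up to half of each leading singular function, and the oscillation can only grow with the model. Two jointly whitened encoders learn the contexture exactly at every learning rate, even when their weights never converge. Averaging two consecutive iterates recovers the contexture in both cases. The convergence and recovery results also hold for regularized normalized gradient descent and regularized momentum-free Muon.

## 1 Introduction

The contexture theory [1] describes pretraining through the optima of its objectives. An encoder *learns the contexture* if it spans the top-$d$ singular functions of the conditional expectation operator between an input $X$ and a context variable $A$. Many objectives have this span as their optimum, which suggests that the choice among them matters little.

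Practical training does not stop at an optimum. Its step size is usually too large for the optimum to be stable, so the iterates keep oscillating [2]. The first open problem in the conclusion of [1] concerns this regime:

> *When the encoder oscillates, which representation does it carry, and is that representation still the contexture?*

The usual tools do not apply. The loss is not monotone, the oscillation is not small, and the $d$ features interact.

### 1.1 Central Theme: Two Iterates Optimize One Objective

We show that **training at any learning rate is alternating ascent on a symmetric function of two consecutive encoders**. Plain gradient descent is exactly alternating maximization of this function, and momentum is its over-relaxation. The landscape of the function then determines the limit of training.

**Takeaways.**

- No learning rate produces chaos, or a cycle of period greater than two.
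- With one encoder, the features with the largest singular values are damaged first and most.
- With two encoders, the oscillation takes place inside the contexture and is invisible to a linear probe.
- Objectives with the same optimal representation can therefore learn different representations.

Section 2 gives the general theorem, whose proof is completed in Appendix A. Section 3 applies it to contexts.

### 1.2 Contexts, Objectives and Optimizers

A context is a joint distribution of $(X,A)$. Its expectation operator is $(Tg)(x)=\mathbb E[g(A)\mid X=x]$, which we restrict to the spaces $L_0^2$ of mean-zero functions. As in [1], $T$ is compact, with singular values $s_1\ge s_2\ge\cdots$ and left singular functions $\mu_1,\mu_2,\dots$.

A model is given by finite-dimensional subspaces $\mathcal F_X\subseteq L_0^2(P_X)$ and $\mathcal F_A\subseteq L_0^2(P_A)$. These may be the whole spaces when $X$ and $A$ take finitely many values. We study two objectives.

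**One encoder.** Let $K$ be the compression of $TT^*$ to $\mathcal F_X$, and let $W=\Phi\in\mathcal F_X^d$. Under the constraint $\operatorname{Cov}[\Phi]=I$, the KISE loss of [1, Section 2.2] equals $d-\operatorname{Tr}(W^\top KW)$.

**Two encoders.** Let $\hat T:\mathcal F_A\to\mathcal F_X$ be the compression of $T$, and set
$$K=\begin{pmatrix}0&\hat T\\ \hat T^*&0\end{pmatrix},\qquad W=\begin{pmatrix}\Phi\\ \Psi\end{pmatrix}.$$
Under the constraint $\operatorname{Cov}[\Phi]+\operatorname{Cov}[\Psi]=I$, the SVME loss $\mathbb E\|\Phi(X)-\Psi(A)\|^2$ also equals $d-\operatorname{Tr}(W^\top KW)$. This joint whitening is a symmetric variant of the constraint in [1], which whitens only $\Phi$.

In orthonormal coordinates, both problems have a symmetric $N\times N$ matrix $K$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and an $N\times d$ matrix $W$ with $W^\top W=I$. **We assume $N\ge 2d$ throughout.** Matrix norms and inner products are Frobenius. The negative gradient of half the loss along the constraint is
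$$R(W)=(I-WW^\top)KW .$$

A *state* consists of an encoder and the step it is about to take. The state space is
$$\mathcal M=\{(W,D):\ W^\top W=I,\ W^\top D=0\}.$$
For $(W,D)\in\mathcal M$ define
$$B=(I+D^\top D)^{1/2},\qquad W^+=(W+D)B^{-1},\qquad D^-=WB-W^+ . \tag{1}$$
Here $W^+$ is the result of taking the step and whitening again, and $D^-$ is the step from $W^+$ back to $W$. Its negative is the parallel transport of $D$.

**Definition 1.1.** Training sets $W_{t+1}=W_t^+$ and chooses the next step by one of two rules.

- **Heavy ball:** $D_{t+1}=\eta R(W_{t+1})-\beta D_t^-$, with $\eta>0$ and $0\le\beta<1$.
- **Spectral rule:** $D_{t+1}=\nabla G(R(W_{t+1}))$. Here $G:\mathbb R^{N\times d}\to\mathbb R$ is real analytic, has positive definite Hessian everywhere, and depends only on the singular values of its argument.

Gradient descent belongs to both families, with $\beta=0$ and $G(R)=\eta\|R\|^2/2$. The choice $G(R)=\eta(\|R\|^2+\epsilon^2)^{1/2}$ gives regularized normalized gradient descent. The choice $G(R)=\eta\operatorname{Tr}(R^\top R+\epsilon^2I)^{1/2}$ gives the step $\eta R(R^\top R+\epsilon^2I)^{-1/2}$ of regularized momentum-free Muon.

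Without momentum, $D_0$ is given by the rule, and "almost every initialization" refers to the uniform distribution of $W_0$. When $\beta>0$, it refers to volume measure on $\mathcal M$, so an arbitrarily small random perturbation of the initial state suffices.

Gradients are taken in the $L^2$ metric. This is the geometry of free embeddings on a finite data set, of a linear head on whitened features, and of natural gradient descent in a linear model. Section 4 explains what fails for a general tangent kernel.

### 1.3 Prior Work

**Edge of stability.** The phenomenon was documented by Cohen et al. [2]. Self-stabilization [3] and central flows [4] describe it through local expansions. For matrix factorization, oscillations beyond the threshold have been analyzed near minimizers, from specially aligned initializations, or through scalar reductions [5, 6, 7]. Those systems exhibit period doubling and chaos. Global convergence to two-cycles is known for normalized gradient descent and sharpness-aware minimization on convex quadratics [8, 9]. Kumar [10] studies feature learning under oscillating polar updates.

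Litman [11] introduced the symmetric function $L(x)+L(y)-\|x-y\|^2/2\eta$, whose critical points are the fixed points and two-cycles of gradient descent; see also [12]. That function is not monotone along trajectories in general. Ours is a different function, and its exact monotonicity is what makes a global theorem possible.

**Eigenspace computation.** With $\beta=0$, our iteration is Riemannian gradient ascent for the block Rayleigh quotient. Its convergence for small steps is well understood [13]. The closest classical result concerns $d=1$ and formally $\eta=\infty$. There the iteration $w\mapsto(K-w^\top Kw)w$, after normalization, ends up alternating in the plane of the two extreme eigenvectors. This goes back to Akaike and Forsythe [14, 15], and [16] presents the underlying monotonicity argument. The preprint [17] also uses Riemannian gradient steps on a vector to compute both extreme eigenvectors. We make no priority claim for plain gradient descent with $d=1$.

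To our knowledge, the global theorem for interacting features, its extension to momentum and spectral rules, and the separation between one and two encoders are new.

**Borrowed tools.** The principle that a symmetric two-time energy forces period two appears in Goles and Olivos [18]. Our energy contains a block form of Ostrowski's two-sided Rayleigh quotient [19]. We also use Brockett's sorting argument [20], the Łojasiewicz method [21], and the stable-manifold approach to avoiding saddles [22].

## 2 The Dynamics at Every Learning Rate

### 2.1 An Energy for Pairs of Encoders

For heavy ball, put
$$c=\frac{1+\beta}{\eta},\qquad C(D)=\frac c2\|D\|^2 .$$
For a spectral rule, let $C$ be the convex conjugate of $G$. By [23, Theorem 26.5] and the inverse function theorem, $\nabla G$ is an analytic diffeomorphism onto an open convex set $\Omega$, with inverse $\nabla C$. In this case we restrict $\mathcal M$ to $D\in\Omega$.

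In both cases $C$ depends only on singular values. Invariance under the reflection $I-2WW^\top$ shows that $\nabla G$ and $\nabla C$ preserve orthogonality to $W$. In particular, the rules of Definition 1.1 stay in $\mathcal M$.

**Definition 2.1.** The *energy* of a state is
$$E(W,D)=\operatorname{Tr}\big(W^\top K(W+D)\big)-C(D)=\operatorname{Tr}(W^\top KW)+\langle R(W),D\rangle-C(D).$$
Its gradient in $D$ is $g(W,D)=R(W)-\nabla C(D)$.

One training step is the map $F=\mathcal U\circ\iota$. The *reversal* is $\iota(W,D)=(W^+,D^-)$. The *update* $\mathcal U$ keeps $W$, and replaces $D$ by $\eta R(W)-\beta D$ or by $\nabla G(R(W))$. The symbols $\lesssim$ and $\asymp$ hide positive constants that are uniform on compact subsets of $\mathcal M$.

**Lemma 2.2.** The map $\iota$ is an analytic involution of $\mathcal M$, and $E\circ\iota=E$. Moreover,
$$E(\mathcal Ux)-E(x)\asymp\|g(x)\|^2,\qquad \|\mathcal Ux-x\|\asymp\|g(x)\|,\qquad \|g(\mathcal Ux)\|\le\|g(x)\| . \tag{2}$$

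**Proof.** From (1) we get $(W^+)^\top W^+=I$ and $W^\top W^+=B^{-1}$. Hence
$$(W^+)^\top D^-=0,\qquad (D^-)^\top D^-=B^2-I=D^\top D .$$
So the reversed state lies in $\mathcal M$ and has the same $B$ and the same value of $C$. Since $W^++D^-=WB$ and $W^+B-W=D$, reversing twice gives the identity. The first term of $E$ equals $\operatorname{Tr}(W^\top KW^+B)$. This is symmetric in $W$ and $W^+$, because $K$ and $B$ are symmetric.

For heavy ball, $\mathcal U$ adds $\eta g(x)$ to $D$. Expanding the quadratic $C$ gives
$$E(\mathcal Ux)-E(x)=\frac{\eta(1-\beta)}2\|g(x)\|^2,\qquad g(\mathcal Ux)=-\beta g(x).$$

For a spectral rule, let $\hat D=\nabla G(R(W))$. Then $g(\mathcal Ux)=0$, $g(x)=\nabla C(\hat D)-\nabla C(D)$, and
$$E(\mathcal Ux)-E(x)=C(D)-C(\hat D)-\langle\nabla C(\hat D),D-\hat D\rangle .$$
On compact convex subsets of $\Omega$, the Hessian of $C$ lies between two positive multiples of the identity. This proves (2). ∎

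**Remark 2.3.** For gradient descent, the lemma says that
$$\operatorname{Tr}(W_t^\top KW_t)+\frac\eta2\|R(W_t)\|^2$$
never decreases, however large $\eta$ is. The second term rewards a large gradient. This is why the limit can differ from the optimum.

### 2.2 The Limit Cycle

**Theorem 2.4** (Proof in Appendix A). Let $K$ be any symmetric matrix, and consider any rule in Definition 1.1.

**(a)** From every initialization, the limits $W_{\rm even}=\lim W_{2t}$ and $W_{\rm odd}=\lim W_{2t+1}$ exist.

**(b)** From almost every initialization, the following holds. There are an orthonormal basis with $Ke_j=\lambda_je_j$, an integer $0\le m\le d$, and an orthogonal $d\times d$ matrix $Q$, such that the $i$-th columns of $W_{\rm even}Q$ and $W_{\rm odd}Q$ are
$$\cos\alpha_i\,u_i+\sin\alpha_i\,v_i\qquad\text{and}\qquad\cos\alpha_i\,u_i-\sin\alpha_i\,v_i . \tag{3}$$
Here $u_1,\dots,u_d$ is an orthonormal basis of $\operatorname{span}\{e_1,\dots,e_d\}$, and $v_1,\dots,v_m$ is an orthonormal basis of $\operatorname{span}\{e_{N-m+1},\dots,e_N\}$. The angles satisfy $0<\alpha_i<\pi/4$ for $i\le m$, and $\alpha_i=0$ for $i>m$.

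**(c)** For heavy ball, including gradient descent, one can take $u_i=e_i$ and $v_i=e_{N+1-i}$ in (b), with
$$\frac1{\cos2\alpha_i}=\max\left\{1,\ \frac{\eta\,(\lambda_i-\lambda_{N+1-i})}{2(1+\beta)}\right\}. \tag{4}$$

No eigengap or simplicity of the spectrum is assumed, and the threshold values of $\eta$ are included.

**Remark 2.5.** Linearization at the optimum does not predict (4). There, feature $i$ becomes unstable once $\eta(\lambda_i-\lambda_N)>2(1+\beta)$. In the limit, however, the first $i-1$ features have already occupied the lowest $i-1$ eigenvectors. Feature $i$ oscillates only if it is unstable toward the next one.

**Remark 2.6.** A nontrivial heavy-ball cycle sits at the edge of stability in the direction of its gradient. The Riemannian Hessian of half the loss is $Z\mapsto ZW^\top KW-(I-WW^\top)KZ$. On the cycle, it multiplies the $i$-th nonzero column of $RQ$ by $(\lambda_i-\lambda_{N+1-i})\cos2\alpha_i=2(1+\beta)/\eta$. The loss takes the same value at both points of the cycle, so the training curve becomes flat while the encoder keeps moving.

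## 3 Implications for Learning the Contexture

For a downstream task $f$, the approximation error of a linear probe is
$$\operatorname{err}(\Phi,f)=\min_{w,b}\|w^\top\Phi+b-f\|_{P_X}^2 .$$
If $f$ and $\Phi$ are centered and $\Phi$ is whitened, it equals $\|f\|^2-\sum_i\langle f,\phi_i\rangle^2$.

### 3.1 One Encoder

**Corollary 3.1.** Train one encoder. Suppose $\lambda_d>\lambda_{d+1}$, and let $V$ be the top-$d$ eigenspace of $K$. The following hold from almost every initialization.

1. Under every rule, $\operatorname{span}(\Phi_t+\Phi_{t+1})\to V$.
2. Under heavy ball, the principal angles between $\operatorname{span}\Phi_t$ and $V$ converge to the angles (4). Hence $\operatorname{span}\Phi_t\to V$ if and only if $\eta(\lambda_1-\lambda_N)\le2(1+\beta)$.
3. Under heavy ball, let $\bar\Phi_t=\gamma\bar\Phi_{t-1}+(1-\gamma)\Phi_t$ with $0\le\gamma<1$. The tangents of its principal angles to $V$ converge to $\frac{1-\gamma}{1+\gamma}\tan\alpha_i$.

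**Proof.** The two vectors in (3) sum to $2\cos\alpha_i\,u_i\ne0$, and every $v_i$ is orthogonal to $V$. This gives the first two claims. The even iterates of the moving average converge to $(W_{\rm even}+\gamma W_{\rm odd})/(1+\gamma)$. After multiplication by $Q$, its columns are $\cos\alpha_i\,u_i+\frac{1-\gamma}{1+\gamma}\sin\alpha_i\,v_i$. The odd iterates differ only in the sign of the second term. ∎

When $\mathcal F_X$ contains $\mu_1,\dots,\mu_d$, the space $V$ is the contexture itself.

### 3.2 Scaling Up the Model

The next result shows that a larger model does not remove the error.

**Theorem 3.2.** Suppose $L_0^2(P_X)$ is infinite-dimensional and $s_d>s_{d+1}$. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be models with dense union. Train one encoder $\Phi_t^{(n)}$ in each $\mathcal F_n$ by heavy ball, with the same $\eta$ and $\beta$, from initializations outside the null sets of Theorem 2.4.

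Each limiting angle $\alpha_i$ is nondecreasing in $n$. For every task $f=\sum_{s_i>0}f_i\mu_i$ in $L_0^2(P_X)$,
$$\lim_{n\to\infty}\lim_{t\to\infty}\operatorname{err}\big(\Phi_t^{(n)},f\big)=\sum_{i>d}f_i^2+\sum_{i\le d}\left(\frac12-\frac{1+\beta}{\eta s_i^2}\right)_{\!+}f_i^2 . \tag{5}$$
The inner limit may be taken along either parity of $t$.

**Proof.** Let $K_n$ be the compression of $TT^*$ to $\mathcal F_n$. By Cauchy interlacing, its $i$-th largest eigenvalue is nondecreasing in $n$, and its $i$-th smallest is nonincreasing. By (4), $\alpha_i$ is nondecreasing.

Since $TT^*$ is compact, $K_n$ extended by zero converges to $TT^*$ in norm. So the $i$-th largest eigenvalue tends to $s_i^2$. The $i$-th smallest is at most $s_{N+1-i}^2$, where $N=\dim\mathcal F_n$, so it tends to zero. Hence
$$\sin^2\alpha_i=\frac{1-\cos2\alpha_i}{2}\longrightarrow\left(\frac12-\frac{1+\beta}{\eta s_i^2}\right)_+ .$$

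The limiting error in model $n$ is $\|f\|^2-\sum_{i\le d}\langle f,\cos\alpha_i\,e_i\pm\sin\alpha_i\,e_{N+1-i}\rangle^2$. We have $\|T^*e_{N+1-i}\|^2=\lambda_{N+1-i}\to0$, and $f$ lies in the closure of the range of $T$. Therefore $\langle f,e_{N+1-i}\rangle\to0$.

For $i\le d$ we have $TT^*e_i-s_i^2e_i\to0$ and $s_i>0$. By compactness, every subsequence has a further subsequence along which $e_1,\dots,e_d$ converge to top singular functions. The resulting limit is (5). It does not depend on the basis chosen within an eigenspace, because the weights depend only on $s_i$ and $s_d>s_{d+1}$. ∎

The first sum in (5) is the error of the contexture, and the second is the price of the learning rate. This price is highest for the task $\mu_1$, which is the most compatible with the context.

The experiments in [1, Section 2.6] found an alignment with the contexture that stays below one and eventually falls as the network grows. Theorem 3.2 gives a mechanism for such behavior that needs no spurious local minima. Those experiments use AdamW and a whitening penalty, so the theorem does not apply to them directly.

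### 3.3 Two Encoders

**Theorem 3.3.** Train two jointly whitened encoders by any rule in Definition 1.1. Let $\hat s_i,\hat\mu_i,\hat\nu_i$ be the singular values and functions of $\hat T$, and suppose $\hat s_d>\hat s_{d+1}$. From almost every initialization,
$$\operatorname{span}\Phi_t\to\operatorname{span}\{\hat\mu_1,\dots,\hat\mu_d\},\qquad \operatorname{span}\Psi_t\to\operatorname{span}\{\hat\nu_1,\dots,\hat\nu_d\}.$$
Under heavy ball with $\eta\hat s_1>1+\beta$, the sequence $(\Phi_t,\Psi_t)$ itself does not converge.

**Proof.** The nonzero eigenvalues of $K$ are $\pm\hat s_i$, with eigenvectors $(\hat\mu_i,\pm\hat\nu_i)/\sqrt2$. Write $\hat\mu=[\hat\mu_1,\dots,\hat\mu_d]$, and define $\hat\nu$ in the same way. By the gap assumption, the vectors in Theorem 2.4(b) have the form
$$u_i=(\hat\mu y_i,\ \hat\nu y_i)/\sqrt2,\qquad v_i=(\hat\mu z_i,\ -\hat\nu z_i)/\sqrt2 .$$
Here $Y=[y_1,\dots,y_d]$ is orthogonal, and $Z=[z_1,\dots,z_m,0,\dots,0]$ has operator norm at most one.

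Let $\alpha=\operatorname{diag}(\alpha_i)$ and $M_\pm=(Y\cos\alpha\pm Z\sin\alpha)/\sqrt2$. By (3), the two limits of $\Phi_tQ$ are $\hat\mu M_\pm$, and those of $\Psi_tQ$ are $\hat\nu M_\mp$. All angles are below $\pi/4$, so every unit vector $q$ satisfies
$$\|Y\cos\alpha\;q\|>1/\sqrt2>\|Z\sin\alpha\;q\| .$$
Thus $M_+$ and $M_-$ are invertible, and the spans converge as claimed. Finally, $\lambda_1-\lambda_N=2\hat s_1$, so (4) gives $\alpha_1>0$ when $\eta\hat s_1>1+\beta$. ∎

The two objectives differ at the bottom of the spectrum, which is where the oscillation points. With one encoder, the bottom eigenvectors are the functions least compatible with the context. With two encoders, they are the top singular functions again, with one sign reversed. The oscillation then only moves variance back and forth between $\Phi$ and $\Psi$.

## 4 Conclusion

For whitened encoders trained in function space, the open problem of [1] has the following answer.

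1. The representation always converges to a cycle of period at most two. For heavy ball, the cycle is almost surely given by (3) and (4).
2. Beyond the stability threshold, one encoder stays at an explicit positive distance from the contexture.
3. Two jointly whitened encoders, or the average of two consecutive iterates, learn the contexture at every learning rate.

We close with the limits of these results.

**General architectures.** The theorem does not cover parameter-space training of an arbitrary network. Part (a) can already fail for a fixed anisotropic tangent kernel. Take $d=1$ and $K=\operatorname{diag}(1,0)$, and normalize $w+\operatorname{diag}(2/3,10)R(w)$ at each step. The ratio $r=|w_2/w_1|$ follows
$$r\mapsto \frac{r\,|r^2-9|}{1+5r^2/3}.$$
This map sends $0,1,3$ to $0,3,0$. The images of $[0,1]$ and $[1,3]$ both cover $[0,3]$, so there are periodic orbits of every period. It is open which kernels preserve period two.

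**Adaptive and stochastic methods.** Lemma 2.2 uses the same $K$ and the same cost $C$ at consecutive steps. Minibatch sampling changes the first, and Adam changes the second. We do not know whether these methods admit a comparable energy.

## Appendix A: Proof of Theorem 2.4

We prove that every trajectory converges to a critical point of $E$, that strict saddles are avoided, and that the remaining critical points have the stated form.

### A.1 Convergence

**Lemma A.1.** $\|\nabla E(x)\|\asymp\|g(x)\|+\|g(\iota x)\|$.

**Proof.** Consider three subspaces of the tangent space at $x=(W,D)$:

- $\mathcal T_1$, the variations of $D$ with $W$ fixed;
- $\mathcal T_2$, the image under $d\iota$ of the corresponding variations at $\iota x$;
- $\mathcal T_3$, the tangent space to the orbit $\{(WQ,DQ):Q\text{ orthogonal}\}$.

Let $\pi(W,D)=(\operatorname{span}W,\ \operatorname{span}(W+D))$, a map to a product of two Grassmannians. For fixed $W$, the map $D\mapsto\operatorname{span}(W+D)$ is a standard chart. So $d\pi$ sends $\mathcal T_1$ isomorphically onto the tangent space of the second factor. The reversal swaps the factors, so $d\pi$ sends $\mathcal T_2$ isomorphically onto that of the first. It vanishes on $\mathcal T_3$.

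The three subspaces are therefore independent. Their dimensions sum to $2d(N-d)+d(d-1)/2=\dim\mathcal M$, and they vary continuously with $x$. The derivatives of $E$ on them are given by $g(x)$, $g(\iota x)$ and $0$, respectively. ∎

**Proof of Theorem 2.4(a).** Let $x_t=(W_t,D_t)$. The residual $R$ is bounded. Under heavy ball, $\|D_{t+1}\|\le\eta\|R(W_{t+1})\|+\beta\|D_t\|$. Under a spectral rule, $D_t$ lies in the image of a fixed closed ball under $\nabla G$. In both cases the trajectory stays in a compact $\iota$-invariant subset of $\mathcal M$.

Put $\delta_t=\|g(\iota x_t)\|$. Lemmas 2.2 and A.1 give, for $t\ge1$,
$$E(x_{t+1})-E(x_t)\asymp\delta_t^2,\qquad\|x_{t+1}-\iota x_t\|\lesssim\delta_t,\qquad\|\nabla E(x_t)\|\lesssim\delta_t+\delta_{t-1}. \tag{6}$$
So $E(x_t)$ increases to a limit $E_\infty$. Let $h_t=E_\infty-E(x_t)$. We claim that $\sum\delta_t<\infty$. This is immediate if some $h_t$ vanishes, so assume that all are positive.

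The Łojasiewicz inequality states that an analytic function $E$ satisfies $|E(x)-E(p)|^\theta\le L\|\nabla E(x)\|$ near any given point $p$, for some $\theta\in(0,1)$ and $L>0$ (see [21]). Cover the compact set of limit points of $(x_t)$ by finitely many such neighborhoods. This gives one $\theta\in(0,1)$ with $h_t^\theta\lesssim\delta_t+\delta_{t-1}$ for all large $t$. By concavity,
$$\Delta_t:=h_t^{1-\theta}-h_{t+1}^{1-\theta}\ge(1-\theta)h_t^{-\theta}(h_t-h_{t+1})\gtrsim\frac{\delta_t^2}{\delta_t+\delta_{t-1}} .$$
The AM–GM inequality yields $\delta_t\le\frac14(\delta_t+\delta_{t-1})+O(\Delta_t)$. The $\Delta_t$ telescope, so summing proves the claim.

The map $\iota$ is Lipschitz on our compact set. By (6), the sequence $\iota^tx_t$ has summable increments, and so converges to some $x_*$. Thus $x_{2t}\to x_*$ and $x_{2t+1}\to\iota x_*$. Also $\nabla E(x_*)=0$ by (6). ∎

### A.2 Strict Saddles Are Avoided

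Call a critical point of $E$ a *strict saddle* if its Hessian has a positive eigenvalue. By Lemma A.1 and (2), every critical point is fixed by $F^2$.

**Lemma A.2.** At a strict saddle $p$, the Jacobian $J$ of $F^2$ has spectral radius greater than one.

**Proof.** Start a trajectory at a point $x_0$ near $p$, and define $\delta_0,\delta_1$ as above. Lemma 2.2 gives
$$\|x_2-x_0\|\le\|x_2-\iota x_1\|+\|\iota x_1-x_0\|\lesssim\delta_0+\delta_1 .$$
Moreover $\|g(x_2)\|\le\delta_1$ and $\|g(\iota x_2)\|\le\delta_0+O(\|x_2-x_0\|)$. Therefore
$$\|\nabla E(x_2)\|^2\lesssim\delta_0^2+\delta_1^2\lesssim E(x_2)-E(x_0).$$

Work in a chart centered at $p$. Let $H$ be the Hessian of $E$ at $p$, and let $q(z)=z^\top Hz$. Taking $x_0=\varepsilon z$ and letting $\varepsilon\to0$ gives
$$q(Jz)-q(z)\ge a\|HJz\|^2$$
for some $a>0$. If $\ell$ is the smallest positive eigenvalue of $H$, then $\|Hy\|^2\ge\ell\,q(y)$ for all $y$. So $q(z)>0$ implies $q(Jz)\ge(1+a\ell)\,q(z)$. Hence $q(J^kz)$ grows exponentially for such a $z$, which proves the lemma. ∎

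**Lemma A.3.** From almost every initialization, $x_*$ is not a strict saddle.

**Proof.** We first check that preimages of null sets under $F$ are null. For $\beta>0$, both $\iota$ and $\mathcal U$ are diffeomorphisms of $\mathcal M$, so this is clear.

Without momentum, $F$ maps $\mathcal M$ into $\Sigma=\{(W,\nabla G(R(W)))\}$, and we work on $\Sigma$. It is a copy of the connected analytic manifold $\{W^\top W=I\}$, and it contains all critical points. The range of $J$ is tangent to $\Sigma$, so Lemma A.2 remains true on $\Sigma$.

By invariance, $\nabla G(0)=0$ and $\nabla^2G(0)=\eta_0I$ for some $\eta_0>0$. Let $W$ consist of the bottom $d$ eigenvectors of $K$. At this fixed point, the derivative of $F|_\Sigma$ is the identity along the rotations $WQ$. On directions $Z$ with $W^\top Z=0$, it is
$$Z\mapsto Z+\eta_0(KZ-ZW^\top KW).$$
The eigenvalues of this map are $1+\eta_0(\lambda_j-\lambda_k)\ge1$, with $j\le N-d<k$. So the derivative is invertible at one point. By analyticity and connectedness, it is invertible outside a null set. Away from that set $F|_\Sigma$ is a local diffeomorphism, and the claim on preimages follows.

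Now fix a strict saddle $p$. Split the tangent space into the generalized eigenspaces of $J$ with modulus greater than one and at most one, and write $z=z_u+z_s$. Choose norms such that $\|Jz_u\|\ge\rho_1\|z_u\|$ and $\|Jz_s\|\le\rho_0\|z_s\|$, with $1<\rho_0<\rho_1$.

On a small open ball $O_p$ in a chart centered at $p$, the map $F^2-J$ has an arbitrarily small Lipschitz constant. Suppose two distinct points have forward $F^2$-orbits contained in $O_p$, and their difference satisfies $\|z_u\|\ge\|z_s\|$. Then this inequality persists along the orbits and $\|z_u\|$ grows geometrically, which is impossible. So the points whose orbits stay in $O_p$ lie on a Lipschitz graph over a proper subspace. They form a null set.

Countably many balls $O_p$ cover all strict saddles. If $x_{2t}$ converges to a strict saddle, it eventually stays in one of these balls. Its initialization therefore lies in a countable union of iterated preimages of null sets. ∎

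### A.3 The Remaining Critical Points

We start with a normal form for any state. Multiplying $W$ and $D$ on the right by an orthogonal $Q$ preserves $E$, so we may assume $B=\operatorname{diag}(b_i)$. Write $b_i=1/\cos2\alpha_i$ with $0\le\alpha_i<\pi/4$, and let $m$ be the number of positive angles.

Since $W^\top W^+=B^{-1}$, the nonzero sums and differences of corresponding columns of $W$ and $W^+$ are mutually orthogonal. Normalizing them gives orthonormal vectors $u_i$, and $v_i$ when $\alpha_i>0$, such that
$$w_i=\cos\alpha_i\,u_i+\sin\alpha_i\,v_i,\qquad w_i^+=\cos\alpha_i\,u_i-\sin\alpha_i\,v_i . \tag{7}$$
Conversely, any orthonormal vectors and any angles in $(-\pi/4,\pi/4)$ define a state smoothly, through (7) and $D=W^+B-W$.

Let $S$ be the symmetric part of $(W+D)W^\top=W^+BW^\top$. Then $E=\operatorname{Tr}(KS)-C(D)$, and (7) gives
$$S=\sum_{i=1}^d\left(\frac{b_i+1}2\,u_iu_i^\top-\frac{b_i-1}2\,v_iv_i^\top\right). \tag{8}$$

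**Proof of Theorem 2.4(b).** By Lemma A.3, we may assume that the Hessian of $E$ at $x_*=(W,D)$ is negative semidefinite.

For an orthogonal $N\times N$ matrix $O$, the state $(OW,OD)$ has the same cost $C$, and $S$ becomes $OSO^\top$. Stationarity in $O$ gives $KS=SK$. Choose a common orthonormal eigenbasis $e_j$, with eigenvalues $\lambda_j$ for $K$ and $\sigma_j$ for $S$. A rotation by angle $s$ in the plane of $e_j$ and $e_k$ changes $E$ by
$$-(\lambda_j-\lambda_k)(\sigma_j-\sigma_k)\sin^2s .$$
The second-order condition therefore implies
$$(\lambda_j-\lambda_k)(\sigma_j-\sigma_k)\ge0\qquad\text{for all }j,k. \tag{9}$$
So the basis can be ordered to make both sequences nonincreasing.

By (8), $S$ has $d$ positive eigenvalues, with eigenvectors $u_i$, and $m$ negative eigenvalues, with eigenvectors $v_i$. These two families span the same spaces as the first $d$ and the last $m$ basis vectors, respectively. Together with (7), this proves (b). ∎

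**Proof of Theorem 2.4(c).** For heavy ball, (8) and $\|D\|^2=\sum_i(b_i^2-1)$ give
$$E=\sum_{i=1}^d\left(\frac{b_i+1}2\,u_i^\top Ku_i-\frac{b_i-1}2\,v_i^\top Kv_i-\frac c2(b_i^2-1)\right). \tag{10}$$

*Step 1: varying one angle.* If $b_i>1$, stationarity in $b_i$ gives
$$u_i^\top Ku_i-v_i^\top Kv_i=2cb_i . \tag{11}$$
If $b_i=1$, let $v$ be any unit vector orthogonal to all the $u_j$ and to the $m$ vectors $v_j$. Use it as $v_i$ and vary $\alpha_i$. Since $b_i=1+2\alpha_i^2+O(\alpha_i^4)$, the second-order condition gives
$$u_i^\top Ku_i-v^\top Kv\le2c . \tag{12}$$

*Step 2: the vectors can be chosen as eigenvectors.* Group the indices by the value of $b_i$. For a group with value $b>1$, let $U$ and $V$ be the matrices of its $u_i$ and $v_i$. Their column spaces are eigenspaces of $S$, and hence are invariant under $K$.

The freedom in $Q$ lets us multiply $U$ and $V$ on the right by the same orthogonal matrix. Equation (11) holds after every such change, so $U^\top KU-V^\top KV=2cbI$. We can therefore diagonalize both matrices at once, obtaining
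$$Ku_i=a_iu_i,\qquad Kv_i=(a_i-2cb)v_i .$$
For the group with $b=1$, the $u_i$ also span an eigenspace of $S$. We choose them to be eigenvectors of $K$, again with eigenvalues $a_i$.

*Step 3: equal positive angles have equal eigenvalues.* Let $i\ne j$ belong to a group with $b>1$. Rotate the pair $(u_i,u_j)$ by $\pi/4$ and the pair $(v_i,v_j)$ by $\pi/4+s$. Set $b_i=b+\tau$ and $b_j=b-\tau$. At $s=\tau=0$, this state differs from $x_*$ only by a choice of $Q$. By (10), its energy is
$$E(x_*)+\frac{a_i-a_j}2\,\tau\sin2s-c\tau^2 .$$
The Hessian in $(s,\tau)$ at the origin has determinant $-(a_i-a_j)^2$. It is negative semidefinite only if $a_i=a_j$.

*Step 4: sorting.* Order the indices so that $b_1\ge\dots\ge b_d$, and order the group with $b=1$ by nonincreasing $a_i$. List $u_1,\dots,u_d$, then a sorted eigenbasis of $K$ on $\ker S$, and then $v_m,\dots,v_1$. By (9) and Step 3, the eigenvalues of $K$ are nonincreasing along this list. Take the list as $e_1,\dots,e_N$.

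For $i\le m$, equation (11) now reads $b_i=(\lambda_i-\lambda_{N+1-i})/2c>1$. For $m<i\le d$, we have $d<N+1-i\le N-m$, because $N\ge2d$. So $v=e_{N+1-i}$ is allowed in (12), which gives $\lambda_i-\lambda_{N+1-i}\le2c$. Since $c=(1+\beta)/\eta$, these two statements are (4). ∎
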